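# Continuous-Time Optimal Control from a Sampled MDP at Any Sampling Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time control of an unknown diffusion from held-action transitions recorded at a fixed interval. Existing methods incur a discretization error or require the interval to be short relative to the dynamics. With state transitions alone this is unavoidable, because aliased systems have identical transitions and different optimal controllers. We show that the obstruction disappears when each transition also records the cost accumulated during the interval. For nonlinear control-affine diffusions with nondegenerate noise and a coercive cost, the law of the next state and accumulated cost determines the optimal value and feedback, in continuous time and at every other control rate. The interval is arbitrary and all coefficients are unknown. No controllability, reversibility, or genericity condition is imposed. The drift is determined up to a rotating frame, which has no effect on the control problem.

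For linear–quadratic regulation (LQR), we give two algorithms that use one off-policy batch and have no discretization error. The first has gain error of order $1/\sqrt{n\Delta}$ away from resonant intervals $\Delta$, for any additive Brownian noise. The second converges at rate $n^{-1/2}$ at every interval when the noise is nondegenerate. Counterexamples show that no fixed number of cost moments can replace the cost distribution.

## 1. Introduction

A controller for a physical system is often trained on data recorded at one rate and then run at a faster one. The learner sees the effect of actions held constant over an interval $\Delta$, but must optimize over actions that change within that interval. The loss caused by this mismatch is called discretization error, and it persists as the batch grows.

One approach is to make this error small. Discrete-time methods solve the Markov decision process (MDP) at interval $\Delta$, and their solutions are tied to that rate (Tallec et al., 2019). PhiBE instead inserts sampled increments into the continuous-time Bellman equation, with error of order $\Delta$ or a higher power (Zhu, 2024; Zhu et al., 2025; Yao et al., 2026). For LQR with a large discount $\beta$, Yao and Zhu (2026) obtain a gain error of order $\beta^{-1}((n\Delta)^{-1/2}+\Delta)$ from one batch. They also exhibit a lightly damped system whose bias survives faster deployment.

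A second approach removes the error under additional conditions. Zhou et al. (2025) use a short interval chosen from prior knowledge of a linear system. Vrabie et al. (2009) use accumulated costs, but apply feedback continuously and assume a known input matrix. Jiang and Jiang (2012) and Pang and Jiang (2023) use trajectory integrals of all quadratic features. Path-integral control is exact when the noise is matched to the control cost (Kappen, 2005).

Some additional information is necessary. Distinct linear systems can have the same sampled transitions (Phillips, 1973; Hansen and Sargent, 1983), and their optimal controllers can differ (Zhu et al., 2025, Section 2.3). For nonlinear diffusions, the closest identification results at a fixed interval concern uncontrolled scalar or reversible processes (Gobet et al., 2004; Nickl, 2024).

We add one number to each transition: the cost accumulated while the action is held. This is the usual reward signal when an action is repeated and its rewards are summed. Three difficulties remain. The transition operator is not self-adjoint and has many logarithms. The expected cost does not select one of them. Even the full cost distribution can leave the drift undetermined. We therefore ask about the controller directly: **Does the MDP at a single, arbitrarily long sampling interval determine the optimal continuous-time controller?**

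We prove that it does.

- **Identification at every interval.** We classify all control-affine diffusions in our class that share a sampled MDP. They have the same optimal value at every control rate (Theorem 1).
- **A spectral argument.** We weight transitions exponentially by their cost and continue the held action to imaginary values. One trace inequality then identifies the noise, the input matrix, and the cost together.
- **Learning LQR without discretization error.** Linear moment equations give the optimal gain at the parametric rate, even when they do not determine the dynamics (Theorems 3 and 4). They extend the commutation conditions of Hansen and Scheinkman (1995) to cost-weighted transitions.
- **The role of the cost distribution.** For every $k$, there are two LQR systems with different optimal gains whose transitions and first $k$ cost moments agree (Proposition 5). Distributional information, in the sense of Bellemare et al. (2017), is thus needed although the objective is an expectation.

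## 2. Problem Formulation and Algorithms

### 2.1 The control problem and its sampled MDP

A *model* $(f,G,a,q,R)$ consists of the dynamics

$$
dX_t=\bigl(f(X_t)+G(X_t)u_t\bigr)\,dt+a(X_t)^{1/2}dW_t,\qquad X_t\in\mathbb R^d,\quad u_t\in\mathbb R^m, \tag{1}
$$

and the running cost $q(x)+u^\top Ru$, where $R\succ0$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumption 1 (Dynamics, noise, and cost).** The coefficients are smooth and satisfy the following conditions for some $c,C>0$.

1. *Dynamics.* $G$ is bounded, as is every derivative of $f$ and $G$ of order at least one.
2. *Noise.* $cI\preceq a\preceq CI$, and every derivative of $a$ of order at least one is $O(\langle x\rangle^{-1})$.
3. *Cost.* $q\ge\max\{0,c|x|^2-C\}$, and $q$ and each of its derivatives are $O(\langle x\rangle^2)$.

Fix a discount $\beta>0$ and a nonempty closed action set $U\subseteq\mathbb R^m$. The optimal value at deployment interval $\tau\ge0$ is

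$$
V_\tau(x)=\inf_u\ \mathbb E_x\int_0^\infty e^{-\beta t}\bigl(q(X_t)+u_t^\top Ru_t\bigr)\,dt\ \in[0,\infty].
$$

For $\tau=0$, the infimum covers all progressively measurable, locally square-integrable $U$-valued controls on any filtered probability space. For $\tau>0$, the control is constant on $[j\tau,(j+1)\tau)$ and is a function of $X_0,X_\tau,\dots,X_{j\tau}$.

**Data model.** Fix $\Delta>0$ and a nonempty open set $U_0\subseteq\mathbb R^m$. One transition starts from $x$, holds $u\in U_0$, and returns

$$
X'=X_\Delta,\qquad \mathsf C=\int_0^\Delta\bigl(q(X_t)+u^\top Ru\bigr)\,dt .
$$

The *sampled MDP* is the law of $(X',\mathsf C)$ given $(x,u)\in\mathbb R^d\times U_0$. A batch consists of $n$ independent transitions with starting pairs drawn from a distribution $\mu$.

### 2.2 Exact moment equations for LQR

In LQR, $f(x)=Ax$, $G=B$, $a=\Gamma\Gamma^\top$, and $q(x)=x^\top Qx$. Our algorithms take $Q$ and $R$ as known. Put $z=(x,u)$, $Z'=(X',u)$, $\bar{\mathsf C}=\mathsf C-\Delta\,u^\top Ru$, and

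$$
\mathcal A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}Q&0\\0&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\Gamma\Gamma^\top&0\\0&0\end{pmatrix}.
$$

**Mean equations.** Define

$$
D=\frac{e^{\Delta\mathcal A}-I}{\Delta},\qquad S=\frac1\Delta\int_0^\Delta e^{t\mathcal A^\top}\mathcal Qe^{t\mathcal A}\,dt .
$$

The normalized increment $(Z'-z)/\Delta$ has conditional mean $Dz$, which is the PhiBE drift. The conditional mean of $\bar{\mathsf C}/\Delta$ is $z^\top Sz$ plus a constant. Commutation and differentiation of the integrand give

$$
\mathcal AD=D\mathcal A,\qquad
\mathcal A^\top S+S\mathcal A=D^\top\mathcal Q+\mathcal QD+\Delta D^\top\mathcal QD. \tag{2}
$$

Given $D$ and $S$, these equations are linear in $\mathcal A$.

**Weighted equations.** Since the path is Gaussian, for each $\theta>0$ there are $\gamma_\theta,M_\theta,E_\theta,\Xi_\theta$ such that

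$$
\mathbb E_z\,e^{p^\top Z'-\theta\bar{\mathsf C}/2}
=\exp\Bigl(-\gamma_\theta-\tfrac12z^\top M_\theta z+p^\top E_\theta z+\tfrac12p^\top\Xi_\theta p\Bigr). \tag{3}
$$

Let $\mathsf h_\theta(z,p)=2p^\top\mathcal Az+p^\top\Sigma p-\theta z^\top\mathcal Qz$. Appendix C.3 shows that

$$
\mathsf h_\theta(z,\,E_\theta^\top p-M_\theta z)=\mathsf h_\theta(E_\theta z+\Xi_\theta p,\,p)\qquad\text{for all }z,p. \tag{4}
$$

Matching the coefficients of these quadratic forms gives linear equations in $(\mathcal A,\Sigma)$.

### 2.3 One-batch algorithms

Let $\Phi(z)$ contain $1$ and the quadratic monomials in $z$. Let $L$ be any upper bound on $\|\mathcal A\|_F$ and $\|\Sigma\|_F$. The product $L\Delta$ is unrestricted.

**Algorithm 1 (Mean equations).**

1. Regress $(Z_i'-z_i)/\Delta$ on $z_i$ to obtain $\widehat D$. Regress $\bar{\mathsf C}_i/\Delta$ on $\Phi(z_i)$, and let $\widehat S$ be the fitted quadratic part.
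2. Insert $\widehat D,\widehat S$ in (2). Minimize the squared residual over $(A,B)$ with $\|\mathcal A\|_F\le L$.
3. Return the optimal gain $\widehat K$ of the fitted pair, computed for example by the iteration of Kleinman (1968).

**Algorithm 2 (Weighted equations).**

1. Draw $J=d(d+m)+d(d+1)/2$ values of $\theta$ independently and uniformly from $(0,1)$.
2. For each $\theta$, put $w_i=e^{-\theta\bar{\mathsf C}_i/2}$. Estimate $E_\theta$ by $w_i$-weighted regression of $Z_i'$ on $z_i$, and $\Xi_\theta$ by the weighted residual covariance. Estimate $(\gamma_\theta,M_\theta)$ by minimizing the convex function $\sum_i(e^{-\eta_i}+w_i\eta_i)$, where $\eta_i=\gamma+\frac12z_i^\top Mz_i$.
3. Minimize the total squared coefficient residual of (4) over $A$, $B$, and the symmetric state block of $\Sigma$, subject to $\|\mathcal A\|_F,\|\Sigma\|_F\le L$.
4. Return the optimal gain $\widehat K$ of the fitted pair.

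Any minimizer may be used. The fitted matrix $\widehat A$ need not converge to $A$.

## 3. Identification of the Optimal Controller

### 3.1 Symmetries and rotating frames

For a diffeomorphism $\phi$ of $\mathbb R^d$, Itô's formula shows that $\phi(X)$ has coefficients

$$
\begin{aligned}
f_\phi&=(D\phi\,f+\tfrac12a:\nabla^2\phi)\circ\phi^{-1}, & G_\phi&=(D\phi\,G)\circ\phi^{-1},\\
a_\phi&=(D\phi\,a\,D\phi^\top)\circ\phi^{-1}, & q_\phi&=q\circ\phi^{-1}.
\end{aligned}\tag{5}
$$

We call $\phi$ a *symmetry* of a model if it leaves all four unchanged. Write $\exp(tk)$ for the flow of a vector field $k$.

Suppose that $\exp(tk)$ is a symmetry of the model with drift $f^0$ for every $t$. Let $X$ solve (1) with drift $f^0+k$, under any control. Then

$$
Y_t=\exp(-tk)(X_t) \tag{6}
$$

solves (1) with drift $f^0$, the same control, and an orthogonally transformed Brownian motion. Indeed, the flow preserves $k$, and its time derivative cancels $k$ in Itô's formula. Moreover, $Y_0=X_0$ and $q(Y_t)=q(X_t)$. Adding $k$ therefore only places the system in a rotating frame.

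### 3.2 Classification and optimality

Rotating frames are the only ambiguity in the sampled MDP.

**Theorem 1 (The sampled MDP determines the optimal controller).** Let $\Delta>0$. Two models $(f,G,a,q,R)$ and $(f',G',a',q',R')$ satisfying Assumption 1 have the same sampled MDP if and only if both of the following hold.

1. *Input, noise, and cost.* $G=G'$, $a=a'$, $q=q'$, and $R=R'$.
2. *Drift.* $f=f^0+k$ and $f'=f^0+k'$, where $k$ and $k'$ generate symmetries of $(f^0,G,a,q,R)$ and $\exp(\Delta k)=\exp(\Delta k')$.

In that case, for every discount $\beta>0$ and every action set $U$,

$$
V_\tau=V_\tau'\qquad\text{for all }\tau\ge0. \tag{7}
$$

The optimal action-value functions agree for every $\tau>0$. The continuous-time greedy feedback

$$
\operatorname*{arg\,min}_{u\in U}\ \{u^\top Ru+\nabla V_0(x)^\top G(x)u\}
$$

is also the same, wherever $V_0$ is differentiable.

The ambiguity in part 2 does occur. If a system contains a decoupled, unactuated, isotropic oscillator, its frequency is determined only modulo $2\pi/\Delta$.

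The proof, in Appendices A and B, uses the operators $\exp(\Delta(\mathcal L_u-\theta q))$, where $\mathcal L_u$ is the generator under the held action $u$. The sampled MDP determines them for all $\theta>0$ and, by analytic continuation, for all complex $u$. Two logarithms of one such operator share its spectral subspaces and the real parts of their eigenvalues. This gives a trace inequality for their average. With $\theta=h^{-2}$ and $u=ie/h$, the inequality becomes, as $h\to0$,

$$
\int e^{-\mathsf p}\le\int e^{-(\mathsf p+\mathsf p')/2},\qquad
\mathsf p(x,\xi)=\tfrac12\xi^\top a(x)\xi+\xi^\top G(x)e+q(x).
$$

The same holds with the two models exchanged, so strict convexity forces $\mathsf p=\mathsf p'$.

**Corollary 2 (No error floor for nonlinear systems).** Fix $\Delta,\beta$, a compact $U$, and a bounded $U_0$. Let $\mu$ have a positive density on $\mathbb R^d\times U_0$. Let $\mathfrak M$ consist of the models satisfying Assumption 1 with prescribed constants, together with $|f(0)|\le C$, $x^\top f(x)\le C$, and $cI\preceq R\preceq CI$. There are estimators $\widehat V$ such that, for all $r,\epsilon>0$,

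$$
\sup_{\mathfrak M}\ \mathbb P\Bigl(\sup_{|x|\le r}|\widehat V(x)-V_0(x)|>\epsilon\Bigr)\longrightarrow0\qquad(n\to\infty).
$$

## 4. Finite-Sample Guarantees for LQR

**Assumption 2 (Cost, stabilizability, and coverage).** We have $Q\succ0$, and $(A-\beta I/2,B)$ is stabilizable. The starting pairs satisfy $|z_i|\le M_z$ and $\mathbb E[\Phi(z_i)\Phi(z_i)^\top]\succeq\lambda_\Phi I\succ0$.

Let $P$ be the optimal cost matrix and $K^\star=R^{-1}B^\top P$. A gain $K$ is *discounted-stabilizing* if $A-BK-\beta I/2$ is Hurwitz. Define

$$
\mathcal T_1(Y)=\frac1\Delta\int_0^\Delta e^{t\mathcal A}Ye^{(\Delta-t)\mathcal A}dt,\qquad
\mathcal T_2(Y)=\frac1\Delta\int_0^\Delta e^{t\mathcal A^\top}Ye^{t\mathcal A}dt,
$$

and put $\chi=\max\{1,\|\mathcal T_1^{-1}\|,\|\mathcal T_2^{-1}\|\}$. Then $\chi<\infty$ unless a sum or difference of two eigenvalues of $\mathcal A$ is a nonzero multiple of $2\pi i/\Delta$. For a given system, these *resonant* intervals form a discrete set.

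Let $\Lambda\ge2$ be a common upper bound on

$$
d+m,\quad L,\quad \Delta,\quad \max_{0\le t\le\Delta}\|e^{t\mathcal A}\|,\quad \|Q^{\pm1}\|,\quad \|R^{\pm1}\|,\quad \|P\|,\quad M_z,\quad \lambda_\Phi^{-1}.
$$

**Theorem 3 (Gain accuracy away from resonance).** Suppose Assumption 2 holds and $\chi<\infty$. The matrix $\Gamma$ is arbitrary. There are universal constants $c_1,c_2$ such that, if $\delta\in(0,1)$ and $n\Delta\ge\Lambda^{c_1}\chi^4\log(2/\delta)$, then with probability at least $1-\delta$ Algorithm 1 returns a discounted-stabilizing gain with

$$
\|\widehat K-K^\star\|_F\le\Lambda^{c_2}\chi^2\sqrt{\frac{\log(2/\delta)}{n\Delta}}. \tag{8}
$$

**Theorem 4 (Gain accuracy at every interval).** Suppose Assumption 2 holds and $\Gamma\Gamma^\top\succ0$. For every $\Delta>0$ and almost every draw of $\theta_1,\dots,\theta_J$, Algorithm 2 satisfies

$$
\|\widehat K-K^\star\|_F=O_{\mathbb P}(n^{-1/2}).
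$$

Its output is discounted-stabilizing with probability tending to one.

Both proofs are in Appendix C.

**Remark (Interval and discount).** Unlike the bound of Yao and Zhu (2026), (8) has no discretization term and requires neither a small interval nor a large discount. It does require $Q\succ0$ and the accumulated cost. As $\Delta\to0$, we have $\chi\to1$. The constant in Theorem 4 depends on the system and on the draw, and we do not claim that it is uniform near resonances.

## 5. Limits of Identification

The next result explains why Algorithm 1 excludes resonances and why Theorem 1 assumes noise and a coercive cost.

**Proposition 5.** Fix $\Delta,\beta>0$. In each case below there are two stable single-input LQR systems with the same $Q,R,\Gamma$ and different optimal continuous-time gains.

1. *Finitely many moments.* For any $k\ge0$, there is a controllable example with $d=2k+2$ and $Q=\Gamma=I$. The transition laws agree, and so do $\mathbb E[\mathsf C^j\mid x,u,X']$ for all $j\le k$.
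2. *No noise.* There is an example with $Q=I$ and $\Gamma=0$ in which the sampled MDPs agree.
3. *A semidefinite cost.* There is an example with $\Gamma=I$ and an observable $Q\succeq0$ in which the sampled MDPs agree.

The case $k=0$ is classical aliasing. It shows that transitions and instantaneous rewards do not suffice. The case $k=1$ shows that adding the exact expected stage cost does not suffice either. The constructions are in Appendix D.

## 6. Conclusion

For control-affine diffusions with nondegenerate noise and a coercive cost, the sampled MDP at one interval determines the optimal value at all control rates. The only information lost is a choice of rotating frame. In LQR, linear moment equations turn this into one-batch algorithms with parametric rates and no discretization error.

For nonlinear systems we proved identification and uniform consistency, but no rate. Rates in that setting, and identification under degenerate noise at resonant intervals, remain open.

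## Appendix A. Trace Inequalities and Operator Identities

We work in complex $L^2(\mathbb R^d)$. Set

$$
\mathcal V=\{\varphi\in H^1:|x|\varphi\in L^2\},\qquad
\mathsf N_h[\varphi]=\|h\nabla\varphi\|^2+\|\langle x\rangle\varphi\|^2 .
$$

We identify a closed sectorial form with its operator, and take sums and real parts in the form sense. The spectrum of the harmonic oscillator gives $\operatorname{tr}e^{-c\mathsf N_h}=O(h^{-d})$ for each $c>0$. We use three standard facts.

**(F1)** An operator $H$ with a closed sectorial form on $\mathcal V$ generates an analytic semigroup, and $e^{-tH}$ maps $L^2$ boundedly into $\mathcal V$. The semigroup depends holomorphically on holomorphic families of such forms (Kato, 1976, Chapters VI, VII, and IX). The embedding $\mathcal V\subset L^2$ lies in the Schatten class of order $2d+1$. Writing $e^{-tH}$ as a product of $2d+1$ factors shows that it is trace class, with trace norm locally bounded in such families.

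**(F2)** The trace of a trace-class operator is the sum of its eigenvalues, counted with algebraic multiplicity (Lidskii's theorem; Simon, 2005).

**(F3)** Let $\mathsf p$ be real and smooth on $\mathbb R^{2d}$, and put $\mathsf m=1+|x|^2+|\xi|^2$. Suppose $|\partial^\alpha\mathsf p|\le C_\alpha\mathsf m$ for all $\alpha$, and $\mathsf p\ge c\,\mathsf m-C$. For small $h$, the semiclassical Weyl quantization $\mathsf W_h$ of $\mathsf p$ is essentially self-adjoint, and

$$
(2\pi h)^d\operatorname{tr}\psi(\mathsf W_h)\to\int\psi(\mathsf p)\,dx\,d\xi\qquad\text{for }\psi\in C_c^\infty(\mathbb R)
$$

(Dimassi and Sjöstrand, 1999, Chapters 8–9).

### A.1 Two logarithms of one operator

**Lemma 6.** Let $H,H'$ have closed sectorial forms on $\mathcal V$. If $e^{-tH}=e^{-tH'}$ for some $t>0$, then

$$
|\operatorname{tr}e^{-H}|\le\operatorname{tr}e^{-\bar H},\qquad \bar H=\tfrac12\operatorname{Re}(H+H').
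$$

**Proof.** Let $\nu_1,\nu_2,\dots$ be the distinct nonzero eigenvalues of the compact operator $e^{-tH}$. Let $\mathcal E_i$ be their generalized eigenspaces, of dimensions $n_i$. Each $\mathcal E_i$ is finite-dimensional and invariant under both semigroups. It therefore lies in the domains of $H$ and $H'$ and is invariant under both. On $\mathcal E_i$, every eigenvalue of either operator has real part $r_i=-t^{-1}\log|\nu_i|$. By (F2),

$$
|\operatorname{tr}e^{-H}|\le\sum_in_ie^{-r_i}.
$$

Apply Gram–Schmidt to $\mathcal E_1,\mathcal E_2,\dots$ in this order, and let $e_{i1},\dots,e_{in_i}$ be the vectors added at stage $i$. Both operators are block triangular in this orthonormal system. The trace of the $i$th diagonal block equals the trace on $\mathcal E_i$. Hence $\sum_j\bar H[e_{ij}]=n_ir_i$.

Apply Jensen's inequality first within each block and then to the spectral measure of $\bar H$:

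$$
\sum_in_ie^{-r_i}\le\sum_{i,j}e^{-\bar H[e_{ij}]}\le\sum_{i,j}\langle e^{-\bar H}e_{ij},e_{ij}\rangle\le\operatorname{tr}e^{-\bar H}.\qquad\blacksquare
$$

No completeness of eigenfunctions is needed.

### A.2 Equality of principal symbols

Call smooth real coefficients $(a,b,w,q)$ *admissible* if $a\succeq cI$, $q\ge c|x|^2-C$, and, for every multi-index $\alpha$ including zero,

$$
|\partial^\alpha a|+|\partial^\alpha w|\le C_\alpha,\qquad
|\partial^\alpha b|\le C_\alpha\langle x\rangle,\qquad
|\partial^\alpha q|\le C_\alpha\langle x\rangle^2 .
$$

Associate with them

$$
H_h=-\tfrac{h^2}2a:\nabla^2-h^2b\cdot\nabla-ih\,w\cdot\nabla+q,\qquad
\mathsf p=\tfrac12\xi^\top a\xi+w\cdot\xi+q .
$$

The domain of $H_h$ is $\{\varphi\in\mathcal V:H_h\varphi\in L^2\}$.

**Lemma 7.** Let $H_h,H_h'$ have admissible coefficients. Suppose that for every small $h$ there is $t_h>0$ with $e^{-t_hH_h}=e^{-t_hH_h'}$. Then $a=a'$, $w=w'$, and $q=q'$.

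**Proof.** Integration by parts and the Cauchy–Schwarz inequality give, for small $h$,

$$
\mathsf W_h\ge2c\,\mathsf N_h-C,\qquad
|H_h[\varphi]-\mathsf W_h[\varphi]|\le Ch\,\mathsf N_h[\varphi]. \tag{9}
$$

For the unbounded term, use $|\langle h^2b\cdot\nabla\varphi,\varphi\rangle|\le Ch\|h\nabla\varphi\|\,\|\langle x\rangle\varphi\|$. In particular, $H_h$ is closed and sectorial on $\mathcal V$.

We claim that every family of forms satisfying (9) obeys

$$
(2\pi h)^d\operatorname{tr}e^{-H_h}\longrightarrow\int e^{-\mathsf p}. \tag{10}
$$

For $\mathsf W_h$ itself this follows from (F3), because the eigenvalues above $r$ contribute at most $e^{-r/2}\operatorname{tr}e^{-\mathsf W_h/2}\le Ce^{-r/2}h^{-d}$.

For the general case, put $H_h(\zeta)=\mathsf W_h+\zeta(H_h-\mathsf W_h)$. On a disc $|\zeta|\le c'/h$, this is a holomorphic sectorial family with $\operatorname{Re}H_h(\zeta)\ge c\,\mathsf N_h-C$. By (F1), $\operatorname{tr}e^{-H_h(\zeta)}$ is holomorphic. Lemma 6, with its two operators equal, bounds it by

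$$
\operatorname{tr}e^{-\operatorname{Re}H_h(\zeta)}\le e^C\operatorname{tr}e^{-c\mathsf N_h}=O(h^{-d}).
$$

By Cauchy's estimate, its values at $\zeta=0$ and $\zeta=1$ differ by $O(h^{1-d})$. This proves (10).

The form $\frac12\operatorname{Re}(H_h+H_h')$ satisfies (9) for the symbol $(\mathsf p+\mathsf p')/2$. Lemma 6 and (10) therefore give

$$
\int e^{-\mathsf p}\le\int e^{-(\mathsf p+\mathsf p')/2},\qquad
\int e^{-\mathsf p'}\le\int e^{-(\mathsf p+\mathsf p')/2}.
$$

Adding them yields $\int(e^{-\mathsf p/2}-e^{-\mathsf p'/2})^2\le0$. Thus $\mathsf p=\mathsf p'$. $\blacksquare$

### A.3 Cost-weighted transition operators

For a model satisfying Assumption 1, define

$$
H_{u,\theta}=-\tfrac12a:\nabla^2-(f+Gu)\cdot\nabla+\theta q,\qquad T_{u,\theta}=e^{-\Delta H_{u,\theta}} .
$$

Since $G$ and $\operatorname{div}f$ are bounded and $|f|\le C\langle x\rangle$, the form is closed and sectorial on $\mathcal V$ for all $\theta>0$ and $u\in\mathbb C^m$. By (F1), $T_{u,\theta}$ is entire in $u$.

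For real $u$ and $\varphi\in C_c^\infty$, the Feynman–Kac formula reads

$$
\mathbb E_{x,u}\bigl[e^{-\theta\mathsf C}\varphi(X')\bigr]=e^{-\theta\Delta u^\top Ru}\,T_{u,\theta}\varphi(x). \tag{11}
$$

It follows from the classical formula on balls with Dirichlet conditions by letting the radius grow. The expectations converge because the diffusion does not explode. The semigroups converge strongly because $C_c^\infty$ is dense in $\mathcal V$.

Two rescalings have the form required by Lemma 7:

$$
\begin{aligned}
&h^2H_{u,\,h^{-2}} &&\text{has coefficients }(a,\ f+Gu,\ 0,\ q), && u\in\mathbb R^m,\\
&h^2H_{ie/h,\,h^{-2}} &&\text{has coefficients }(a,\ f,\ Ge,\ q), && e\in\mathbb R^m.
\end{aligned}\tag{12}
$$

Write $\phi^*\varphi=\varphi\circ\phi$.

**Lemma 8.** Let $\phi$ be a diffeomorphism such that all derivatives of $\phi$ and $\phi^{-1}$ of order at least one are bounded.

1. If $\phi^*$ commutes with $T_{u,\theta}$ for one real $u$ and all $\theta>0$, then $a_\phi=a$ and $q_\phi=q$.
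2. If this holds for all real $u$, then also $G_\phi=G$.

**Proof.** The map $\phi^*$ is an isomorphism of both $L^2$ and $\mathcal V$. It conjugates $H_{u,\theta}$, with its domain, to the operator with coefficients (5). Applying (12) to the conjugated operator again gives admissible coefficients.

For part 1, apply Lemma 7 to the first family in (12) and its conjugate, with $t_h=\Delta/h^2$. For part 2, commutation extends to complex $u$ by holomorphy, and we use the second family. $\blacksquare$

## Appendix B. Proofs of the Identification Results

### B.1 Proof of Theorem 1

**Step 1: Sufficiency and equality of values.** Suppose parts 1 and 2 of the theorem hold. By (6), $X'$ is obtained from the endpoint of the $f^0$-process by applying $\exp(\Delta k)$, and the accumulated cost is unchanged. The same holds for $k'$, so the sampled MDPs agree.

The change of variables (6) also gives a cost-preserving bijection between controlled processes starting at $x$. It preserves the control path and the information in each sampled state. Both models therefore have the values and action values of the $f^0$-model. This proves (7) and the statements after it.

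For the remaining steps, suppose that the sampled MDPs agree.

**Step 2: Noise, cost, and input.** Fix $u\in U_0$. By (11), the operators $H_{u,\theta}+\theta u^\top Ru$ of the two models have the same time-$\Delta$ exponential. The first rescaling in (12) and Lemma 7 give

$$
a=a',\qquad q+u^\top Ru=q'+u^\top R'u .
$$

Since $U_0$ is open, $R=R'$ and $q=q'$. Hence $T_{u,\theta}=T'_{u,\theta}$ on $U_0$, and by holomorphy on all of $\mathbb C^m$. The second rescaling gives $Ge=G'e$ for every $e$.

**Step 3: The drift difference generates isometries.** Let $\mathsf S$ be the group of diffeomorphisms $\phi$ that preserve $a,G,q$ and for which $\phi^*$ commutes with every $T_{u,\theta}$. It is a closed subgroup of the isometry group of the complete metric $a^{-1}$. It preserves the nonempty compact set $\arg\min q$. Hence $\mathsf S$ is a compact Lie group acting smoothly (Kobayashi, 1972, Chapter II). Let $\mathfrak s$ be its Lie algebra, viewed as the vector fields whose flows lie in $\mathsf S$.

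We show that $v=f'-f$ belongs to $\mathfrak s$. Put $\mathsf D=v\cdot\nabla=H_{u,\theta}-H'_{u,\theta}$ and $T=T_{u,\theta}$. Both generators commute with $T$, so

$$
\langle T\mathsf D\varphi,\psi\rangle=\langle T\varphi,\mathsf D^*\psi\rangle\qquad(\varphi,\psi\in C_c^\infty).
$$

Let $\phi_s=\exp(sv)$, $\varphi_s=\varphi\circ\phi_s$, and $\psi_s=(\psi\circ\phi_s)\det D\phi_s$. These functions have compact support, with $\partial_s\varphi_s=\mathsf D\varphi_s$ and $\partial_s\psi_s=-\mathsf D^*\psi_s$. Thus $\langle T\varphi_s,\psi_s\rangle$ is constant in $s$. After a change of variables, this says that $\phi_s^*$ commutes with $T$.

All derivatives of $v$ of order at least one are bounded, so the same holds for $\phi_{\pm s}$. Lemma 8 gives $\phi_s\in\mathsf S$.

**Step 4: An invariant drift.** Let $\phi\in\mathsf S$. We first check that $f_\phi$ satisfies Assumption 1.

As an isometry, $\phi$ is bi-Lipschitz. The Christoffel symbols of $a^{-1}$ and all their derivatives are $O(\langle x\rangle^{-1})$. Their transformation rule expresses $\nabla^2\phi$ as a sum of products, each containing a Christoffel symbol at $x$ or $\phi(x)$ and entries of $D\phi$. By induction, $|\partial^\alpha\phi|\le C_\alpha\langle x\rangle^{-1}$ for $|\alpha|\ge2$, and likewise for $\phi^{-1}$. By (5), the derivatives of $f_\phi$ of order at least one are bounded.

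The model with drift $f_\phi$ has the same operators $T_{u,\theta}$. Step 3 therefore gives $f_\phi-f\in\mathfrak s$. Average over the Haar probability measure:

$$
f^0=\int_{\mathsf S}f_\phi\,d\phi .
$$

The action $f\mapsto f_\phi$ is affine, so every element of $\mathsf S$ is a symmetry of the $f^0$-model. Since $\mathfrak s$ is a finite-dimensional vector space, it contains $k=f-f^0$ and $k'=k+v$.

**Step 5: Agreement at the sampling time.** Let $T^0$ be the weighted operator of the $f^0$-model. By (6),

$$
T^0\exp(\Delta k)^*=T=T^0\exp(\Delta k')^* .
$$

The operators of an analytic semigroup are injective. Hence $\exp(\Delta k)=\exp(\Delta k')$. $\blacksquare$

Steps 1 and 4 also give the following fact, which we use in Appendix C:

$$
V_0\circ\phi=V_0\qquad\text{for every }\phi\in\mathsf S. \tag{13}
$$

### B.2 Proof of Corollary 2

By the Arzelà–Ascoli theorem, $\mathfrak M$ is compact under locally uniform convergence of all derivatives. The bound $x^\top f\le C$ gives $\mathbb E_x|X_t|^2\le C'(1+|x|^2+t^2)$, uniformly over models and controls. Fourth moments of $\sup_{t\le t_0}|X_t|$ are uniformly bounded for fixed $t_0$ and bounded $x$.

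Drive two models with the same control and Brownian motion, and apply Gronwall's inequality up to the exit time from a large ball. Together with the moment bounds, this shows that two objects are continuous on $\mathfrak M$: the law of one sample, in the bounded-Lipschitz metric, and $V_0$, locally uniformly.

The kernel is weakly continuous in $(x,u)$, so equal sample laws imply equal sampled MDPs. By Theorem 1, $V_0$ is a function of the sample law. Compactness makes this function uniformly continuous.

The sample laws form a tight family, so the empirical law converges to the true one in probability, uniformly over $\mathfrak M$. From a countable dense subset of $\mathfrak M$, choose the first model whose distance to the empirical law is within $1/n$ of the infimum. Its value function is the required $\widehat V$. $\blacksquare$

## Appendix C. Proofs of the LQR Guarantees

We write $\lesssim$ for an inequality up to a factor $\Lambda^c$, with $c$ universal. For a candidate $\widehat{\mathcal A}$, put

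$$
\mathcal N=\widehat{\mathcal A}-\mathcal A=\begin{pmatrix}N&N_u\\0&0\end{pmatrix}.
$$

Let $A_\beta=A-\beta I/2$, $\mathsf B=BR^{-1}B^\top$, and $F=A_\beta-\mathsf BP$. The Riccati equation is

$$
A_\beta^\top P+PA_\beta+Q-P\mathsf BP=0 .
$$

### C.1 Which model errors affect the gain

**Lemma 9.** Let $\eta=\|N^\top P+PN\|+\|N_u\|$. If $\eta\le\Lambda^{-c}$ for a sufficiently large universal $c$, then the fitted problem has a stabilizing optimal gain $\widehat K$. This gain is discounted-stabilizing for the true system, and $\|\widehat K-K^\star\|_F\lesssim\eta$.

**Proof.** The matrix $P\succ0$ solves the fitted Riccati equation with $Q$ replaced by $Q+Q_1$, where

$$
Q_1=-(N^\top P+PN)+P(\widehat BR^{-1}\widehat B^\top-\mathsf B)P .
$$

Thus $\rho=\|Q^{-1}\|\,\|Q_1\|\lesssim\eta$, and we may assume $\rho\le1/2$. Since $Q+Q_1\succ0$, Lyapunov's theorem shows that $P$ is the stabilizing solution of this equation. In particular, the fitted problem is stabilizable.

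Let $\widehat P$ be its optimal cost matrix for the weight $Q$. Comparing running costs gives $(1-\rho)\widehat P\preceq P\preceq(1+\rho)\widehat P$. This proves the gain bound. Finally, with $\widehat F=A_\beta-B\widehat K$,

$$
\widehat F^\top P+P\widehat F=-Q-\widehat K^\top R\widehat K+(\widehat K-K^\star)^\top R(\widehat K-K^\star)\prec0.\qquad\blacksquare
$$

The matrix $N$ itself need not be small.

### C.2 Proof of Theorem 3

**Step 1: Regression errors.** Coverage and boundedness give $\lambda_{\min}(\mathbb E[zz^\top])\ge\Lambda^{-c}$. Since $\Delta\le\Lambda$, the sample-size condition and Hoeffding's inequality show that both empirical Gram matrices have smallest eigenvalue at least $\Lambda^{-c}$, except with probability $\delta/2$.

Condition on the starting pairs. The errors in the first regression are centered Gaussian, with variance $\lesssim1/\Delta$. Those in the second are centered Gaussian polynomials of degree at most two, with variance $\lesssim1$, so their subexponential norms are $\lesssim1$. Bernstein's inequality and a union bound over coordinates give, with overall probability at least $1-\delta$,

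$$
\varepsilon:=\|\widehat D-D\|+\|\widehat S-S\|\lesssim\sqrt{\frac{\log(2/\delta)}{n\Delta}} .
$$

For large $c_1$, we have $\varepsilon\le1$.

**Step 2: Population residuals.** The true $\mathcal A$ is feasible and has empirical residual $\lesssim\varepsilon$ in (2). The minimizer therefore has empirical residual $\lesssim\varepsilon$ too. Since its norm is at most $L$,

$$
\|[D,\mathcal N]\|+\|\mathcal N^\top S+S\mathcal N\|\lesssim\varepsilon ,
$$

where $[\cdot,\cdot]$ is the commutator. The identity $[D,\mathcal N]=\mathcal T_1([\mathcal A,\mathcal N])$ gives $\|[\mathcal A,\mathcal N]\|\lesssim\chi\varepsilon$. By Duhamel's formula, $\|[e^{t\mathcal A},\mathcal N]\|\lesssim\chi\varepsilon$ for $0\le t\le\Delta$. Moving $\mathcal N$ through the exponentials in $S$ yields

$$
\|\mathcal T_2(\mathcal N^\top\mathcal Q+\mathcal Q\mathcal N)\|\lesssim\chi\varepsilon .
$$

The upper blocks of $\mathcal N^\top\mathcal Q+\mathcal Q\mathcal N$ are $N^\top Q+QN$ and $QN_u$. Those of $[\mathcal A,\mathcal N]$ are $[A,N]$ and $AN_u-NB$. Therefore

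$$
\|N^\top Q+QN\|+\|N_u\|+\|[A,N]\|+\|NB\|\lesssim\chi^2\varepsilon . \tag{14}
$$

**Step 3: The gain.** Put $Y=N^\top P+PN$. Substituting the Riccati equation gives

$$
-F^\top Y-YF=N^\top Q+QN+[A,N]^\top P+P[A,N]+P(N\mathsf B+\mathsf BN^\top)P .
$$

By (14), the right side has norm $\lesssim\chi^2\varepsilon$. Also $\int_0^\infty e^{tF^\top}e^{tF}dt\preceq\|Q^{-1}\|P$. Hence $\|Y\|\lesssim\chi^2\varepsilon$. For large $c_1$, Lemma 9 applies and proves (8). $\blacksquare$

### C.3 Proof of Theorem 4

**Step 1: The weighted equations.** Let $\Psi(t,z,p)$ be the expectation in (3) at horizon $t$, and omit the subscripts on $M,E,\Xi$. The backward equation gives

$$
2\partial_t\log\Psi=\mathsf h_\theta(z,E^\top p-Mz)-\operatorname{tr}(\Sigma M).
$$

Under the normalized weight in (3), the endpoint is Gaussian with mean $Ez+\Xi p$ and covariance $\Xi$. Itô's formula at the terminal time therefore gives

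$$
2\partial_t\log\Psi=\mathsf h_\theta(Ez+\Xi p,p)-\theta\operatorname{tr}(\mathcal Q\,\Xi).
$$

Equating the quadratic parts proves (4). These differential equations also show that $M,E,\Xi$ are analytic in $\theta>0$.

The state block $M_{xx}$ solves a Riccati differential equation, so

$$
x^\top M_{xx}x=\min_v\int_0^\Delta\bigl(\theta x_t^\top Qx_t+|v_t|^2\bigr)dt,\qquad \dot x_t=Ax_t+\Gamma v_t,\quad x_0=x .
$$

If $|x|=1$ and $\int|v|^2\le r$, then $|x_t|\ge1/2$ on an initial interval whose length depends only on $r$ and the system. Hence $M_{xx}^{-1}\to0$ as $\theta\to\infty$.

**Step 2: Every solution has the correct gain.** Let $\mathfrak N$ be the space of perturbations $(\mathcal N,\sigma)$ of $(\mathcal A,\Sigma)$, with the same block structure, that preserve (4) for all $\theta>0$. Take one such perturbation. Setting $p=0$ and $u=0$ in (4) gives

$$
M_{xx}N+N^\top M_{xx}=M_{xx}\sigma_{xx}M_{xx}.
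$$

Thus $\sigma_{xx}=NM_{xx}^{-1}+M_{xx}^{-1}N^\top$. Letting $\theta\to\infty$ shows that $\sigma=0$. The homogeneous equations now read

$$
M\mathcal N+\mathcal N^\top M=0,\qquad E\mathcal N=\mathcal NE,\qquad \mathcal N\Xi+\Xi\mathcal N^\top=0 .
$$

They say that $e^{s\mathcal N}$, applied at both endpoints, preserves the weighted Gaussian kernel (3). For each fixed $u$, the flow of $x\mapsto Nx+N_uu$ therefore commutes with $T_{u,\theta}$ for all $\theta>0$.

By Lemma 8(1), this flow preserves $x^\top Qx$, so it fixes the origin. Since $u$ is arbitrary, $N_u=0$. The flow is then $e^{sN}$ for every $u$, and Lemma 8(2) places it in $\mathsf S$. For $U=\mathbb R^m$, we have $V_0(x)=x^\top Px+\text{const}$. By (13),

$$
N^\top P+PN=0\quad\text{and}\quad N_u=0\qquad\text{on }\mathfrak N. \tag{15}
$$

**Step 3: Finitely many weights suffice.** Suppose the homogeneous solution space for $\theta_1,\dots,\theta_j$ is larger than $\mathfrak N$. Choose an element outside $\mathfrak N$. Its residual is analytic in $\theta$ and not identically zero, so it is nonzero at $\theta_{j+1}$ almost surely. Each draw thus lowers the dimension until the solution space is $\mathfrak N$. There are $J$ unknowns, so $J$ draws suffice.

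**Step 4: Estimation.** Fix such a draw. The weighted regression and covariance estimates are smooth functions of sample means with finite variances, so they are $\sqrt n$-consistent.

By (3) at $p=0$, the population gradient of the objective for $(\gamma_\theta,M_\theta)$ vanishes at the true value. Coverage makes its Hessian positive definite. The empirical gradient there is $O_{\mathbb P}(n^{-1/2})$, and the empirical Hessian converges locally uniformly. Convexity then gives $\sqrt n$-consistency.

As in Appendix C.2, the fitted parameters have population residual $O_{\mathbb P}(n^{-1/2})$. The residual is a fixed linear map of $(\mathcal N,\sigma)$ with kernel $\mathfrak N$. By (15), the linear map $(\mathcal N,\sigma)\mapsto(N^\top P+PN,N_u)$ vanishes on that kernel. It is therefore bounded by a constant times the residual. Lemma 9 completes the proof. $\blacksquare$

## Appendix D. Proof of Proposition 5

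Take $R=1$ throughout.

**Finitely many moments.** Let $\Omega$ be block diagonal, with planar rotation generators of frequencies $2\pi j/\Delta$ for $j=1,\dots,k+1$. Then $e^{\Delta\Omega}=I$, and $\Omega$ has a cyclic vector $\zeta$. Set

$$
\mathcal H=\operatorname{span}\{\zeta,\ (\Omega\pm I)^{-j}\zeta:\ 1\le j\le k\}.
$$

Multiply by $(\Omega^2-I)^k$ and compare polynomial degrees. This shows that $\mathcal H$ is a hyperplane and that $\Omega\zeta\notin\mathcal H$.

Let $O$ be the orthogonal reflection fixing $\mathcal H$. For $\epsilon>0$, define

$$
A=\Omega-I,\qquad B=-\epsilon A\zeta,\qquad A'=OAO,\qquad B'=OB=-\epsilon A'\zeta .
$$

Both pairs are stable and controllable, and $K'^\star=K^\star O$. As $\epsilon\to0$, we have $P\to I/(2+\beta)$, and hence

$$
K^\star/\epsilon\longrightarrow(\zeta-\Omega\zeta)^\top/(2+\beta).
$$

This limit is not fixed by $O$, so the gains differ for small $\epsilon$.

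Under a held action, $X_t=\epsilon u\zeta+e^{t\Omega}Y_t$, where $dY_t=-Y_t\,dt+d\widetilde W_t$ and $Y_0=x-\epsilon u\zeta$. Consequently,

$$
X'=\epsilon u\zeta+Y_\Delta,\qquad \bar{\mathsf C}=\int_0^\Delta|g(t)+Y_t|^2dt,\qquad g(t)=\epsilon u\,e^{-t\Omega}\zeta .
$$

The second system has the same representation with $Og$ in place of $g$. The transition laws therefore agree.

Given its endpoints, $Y$ is Gaussian. Its mean $\ell$ has coordinates in $\operatorname{span}\{e^{t},e^{-t}\}$. Its covariance operator is $\mathcal K=(1-\partial_t^2)^{-1}$ with Dirichlet conditions, acting on each coordinate. The $j$th conditional cumulant of $\bar{\mathsf C}$ is

$$
2^{j-1}(j-1)!\,\Bigl(\operatorname{tr}\mathcal K^j+j\,\bigl\langle g+\ell,\ \mathcal K^{j-1}(g+\ell)\bigr\rangle\Bigr).
$$

Only the cross term $\langle g,\mathcal K^{j-1}\ell\rangle$ can change when $g$ is replaced by $Og$. For $j\le k$, it depends on $g$ only through the vectors $\int_0^\Delta t^re^{\pm t}g(t)\,dt$ with $r\le k-1$. Integration by parts and $e^{\Delta\Omega}=I$ place these vectors in $\mathcal H$, so $O$ fixes them. The first $k$ conditional cumulants, and hence the first $k$ conditional moments, agree.

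**No noise.** Use the same pairs with $k=1$ and $\Gamma=0$. Now $Y_t=e^{-t}Y_0$, and the same cross-term calculation shows that the accumulated costs are equal. Additive noise does not affect the optimal gains, so they still differ.

**A semidefinite cost.** Identify $\mathbb R^4$ with $\mathbb C^2$, and keep the action real. Put $\zeta=(1,-1)$, $q(x)=|x_1+x_2|^2$, and

$$
A=-\operatorname{diag}(1,2),\qquad A'=A+\frac{2\pi i}{\Delta}I,\qquad B=-\epsilon A\zeta,\qquad B'=-\epsilon A'\zeta .
$$

Under a held action, the process $X_t-\epsilon u\zeta$ of the second system has the law of that of the first multiplied by $e^{2\pi it/\Delta}$. The cost $q$ is unchanged by this rotation and by translation along $\zeta$. The sampled MDPs therefore agree.

The two uncontrolled systems have the same discounted cost matrix $P_0$, which is positive definite by observability. As $\epsilon\to0$, the gains divided by $\epsilon$ tend to $-(A\zeta)^\top P_0$ and $-(A'\zeta)^\top P_0$ in real coordinates. These limits differ, so the gains differ for small $\epsilon$. $\blacksquare$
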